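# The Exponential Price of a Lipschitz Constraint in Multivariate Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Aziznejad, Debarre, and Unser showed that stability is free for univariate data. A two-layer ReLU network with at most $M-2$ neurons interpolates $M$ points with both the least Lipschitz constant and the least weight decay. We determine how much of this survives for multivariate inputs measured in the $\ell_p$ norm. Let $2<p\le\infty$ and $\alpha=\frac12-\frac1p$. We exhibit $M$ points that a single neuron interpolates, but for which every two-layer interpolant within a factor $L$ of the optimal Lipschitz constant has width and weight decay exponential in $M^\alpha/L$. No bound on the weights is assumed. A construction that applies to every data set matches this exponent up to logarithmic factors, as soon as $L$ exceeds a fixed power of $\log M$. We also show that the best factor guaranteed by polynomial width is $M^\alpha$, up to one logarithm. For $1<p\le2$, polynomial width achieves every fixed factor $L>1$.

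**Keywords:** Robust learning, Lipschitz regularity, two-layer networks, weight decay, lower bounds, polynomial method.

## 1 Introduction

A regression scheme receives data $(x_m,y_m)\in\mathbb R^d\times\mathbb R$, $m=1,\dots,M$, and returns a mapping that fits them. One would like this mapping to be both stable and simple. We consider two-layer networks with a skip connection,
$$f_\theta(x)=c_0+c^Tx+\sum_{i=1}^K v_i\,\mathrm{ReLU}(w_i^Tx-b_i).\tag{1}$$
Stability is measured by the Lipschitz constant. Simplicity is measured by the width $K$ or by the weight decay $W(\theta)=\frac12\sum_i(v_i^2+\|w_i\|_2^2)$.

### 1.1 Univariate regression

For $d=1$, these goals do not compete. Aziznejad, Debarre, and Unser [1] proved that a single interpolant minimizes the Lipschitz constant, the weight decay, and the width. They also proved that training (1) with weight decay under a Lipschitz constraint always has a solution with $K\le M-2$.

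### 1.2 Multivariate regression

In every dimension and for every $\ell_p$ norm, some continuous and piecewise-linear (CPWL) interpolant has the optimal Lipschitz constant [2]. For $d\ge2$, however, a CPWL function need not have the form (1).

Work on the width of stable two-layer interpolants has concentrated on random Euclidean data. For polynomially many random points on a sphere, $M$ neurons give a bounded Lipschitz constant [3]. The law of robustness states that about as many are needed [3, 4], and Shmalo [5] recently proved it for ReLU networks with arbitrary weights, up to a logarithm. These lower bounds are at most linear in $M$.

Superpolynomial lower bounds are known for the approximation of a prescribed function on a continuum, such as a radial function [6] or, at high accuracy, the maximum [7]. They do not apply directly to interpolation, where the network is free to choose its values away from $M$ points.

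### 1.3 Our Contributions

We ask for the width that guarantees, on every data set, a Lipschitz constant within a factor $L$ of the optimum. We obtain three answers.

1. For $p>2$, width and weight decay exponential in $M^\alpha/L$ are necessary. The example consists of the origin and the vectors $\pm e_j$. We know of no published lower bound for this problem that is superpolynomial in $M$.
2. For $L$ between a power of $\log M$ and $M^\alpha$, no data set is much harder. The exponent $M^\alpha/L$ is always attained up to logarithmic factors.
3. At polynomial width, the achievable factor is $1+\varepsilon$ for $1<p\le 2$. For $p>2$, it lies between a constant times $M^\alpha/\log M$ and $(1+\varepsilon)M^\alpha$.

### 1.4 Connection to Complexity Theory

Our lower bound adapts the polynomial method. Nisan and Szegedy [8] used symmetrization and Markov's inequality to bound the approximate degree of OR. Razborov [9] applied such an argument to functions that are only close to low-degree polynomials. Our test distribution, small noise plus sparse spikes, is modeled on the $\ell_\infty$ gap problem of communication complexity [10]. To obtain the right dependence on $L$, we compare all dyadic noise levels through the Lipschitz constraint.

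The upper bounds use random linear maps, as in the extension theorem of Johnson and Lindenstrauss [11], together with tools from streaming algorithms.

### 1.5 Outline

Section 2 collects the background and Section 3 states the main results. Section 4 presents the constructions, and Section 5 discusses examples and limitations. The longer proofs are in the appendices.

## 2 Mathematical Preliminaries

Logarithms are in base 2. The letter $C$ denotes an absolute constant that may change between occurrences, and subscripts indicate dependence on parameters. The inputs $x_m$ are distinct and $M\ge2$.

### 2.1 Lipschitz Constant

We write
$$L_p(f)=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|_p}.$$
This is the essential supremum of the dual norm of $\nabla f$. On $\mathbb R^d$,
$$L_p(f)\le L_\infty(f)\le d^{1/p}L_p(f).\tag{2}$$

A data set is *normalized in $\ell_p^d$* if $|y_m-y_n|\le\|x_m-x_n\|_p$ for all $m,n$. By McShane's extension theorem, this means that it has a 1-Lipschitz interpolant.

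**Definition 1.** $K_p(M,d,L)$ is the least $K$, possibly infinite, such that every normalized set of $M$ points in $\ell_p^d$ has an interpolant (1) of width at most $K$ with $L_p(f_\theta)\le L$.

The results of [1] give $K_p(M,1,1)\le M-2$.

### 2.2 Representation Cost

Following [12, 13], consider the representations
$$f(x)=c_0+c^Tx+\frac12\int_{\mathbb S^{d-1}\times\mathbb R}\big(|w^Tx-b|-|b|\big)\,\mathrm d\mu(w,b),\tag{3}$$
where $\mu$ is a finite signed measure. The *cost* $\mathcal R(f)$ is the infimum of the total variation $\|\mu\|$ over them. For $d=1$, it is the second-order total variation used in [1]. Since $\mathrm{ReLU}(t)=(t+|t|)/2$, we have $\mathcal R(f_\theta)\le W(\theta)$.

The cost is a translation-invariant seminorm, and it is subadditive along pointwise convergent series. For a matrix $A$ and a compactly supported integrable function $u$,
$$\mathcal R(f\circ A)\le\|A\|_{2\to2}\,\mathcal R(f),\qquad \mathcal R(u*f)\le\|u\|_{L^1}\,\mathcal R(f).\tag{4}$$
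These properties follow by adding or transporting the measures in (3).

### 2.3 Cost and Width

Under a Lipschitz constraint, cost and width control each other. The first direction is the rigidity observation of [5].

**Lemma 1.** A network of width $K$ satisfies $\mathcal R(f_\theta)\le2KL_\infty(f_\theta)$.

*Proof.* Merge the neurons that share a hyperplane. Then $f_\theta$ is an affine function plus at most $K$ terms $\frac12a_i|w_i^Tx-b_i|$, with unit vectors $w_i$ and distinct hyperplanes. At a point that lies only on the $i$th hyperplane, the gradient jumps by $a_iw_i$. Hence $|a_i|\le2L_2(f_\theta)\le2L_\infty(f_\theta)$. ∎

The second direction combines the sampling argument of [14] with a univariate correction.

**Lemma 2.** Fix $x_1,\dots,x_M\in\mathbb R^d$ and a Lipschitz function $F$.

1. Some network $f$ of width at most $M-2$ agrees with $F$ at these points and has $L_\infty(f)\le dM^2L_\infty(F)$.
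2. If $\mathcal R(F)\le B$ and $0<\delta\le1$, some network $f$ of width at most $(dM(1+B)/\delta)^C$ agrees with $F$ at these points and has $L_\infty(f-F)\le\delta$.

We also need a Fourier criterion in the spirit of Barron [15]. For a real Schwartz function $g(x)=\int e^{\mathrm i\xi^Tx}\hat g(\xi)\,\mathrm d\xi$ and for $h(x)=\int e^{\mathrm i\xi^Tx}\mathrm d\nu(\xi)$, set
$$\|g\|_*=\max_{|\sigma|\le2}\int(1+\|\xi\|_2)^2|\partial^\sigma\hat g(\xi)|\,\mathrm d\xi,\qquad \|h\|_{\mathcal A}=\int(1+\|\xi\|_2)^2\,\mathrm d|\nu|(\xi).$$
The weight is submultiplicative, so that
$$\|h_1h_2\|_{\mathcal A}\le\|h_1\|_{\mathcal A}\|h_2\|_{\mathcal A},\qquad\|gh\|_*\le\|g\|_*\|h\|_{\mathcal A}.\tag{5}$$

**Lemma 3.** Every real Schwartz function on $\mathbb R^d$ satisfies $\mathcal R(g)\le Cd^2\|g\|_*$.

Lemmas 2 and 3 are proved in Appendix B.

## 3 The Tradeoff Between Width and Stability

Our lower bounds rest on an approximate mean-value property of two-layer networks. Define
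$$\gamma(f)=\frac1{2d}\sum_{j=1}^d\big(f(e_j)+f(-e_j)\big)-f(0).$$
For a general function, the bound $|\gamma(f)|\le L_\infty(f)$ cannot be improved. A function of moderate cost gains almost a factor $\sqrt d$.

**Theorem 1.** Let $L>0$. If $f:\mathbb R^d\to\mathbb R$ has finite cost and $L_\infty(f)\le L$, then
$$|\gamma(f)|\le\frac{24L}{\sqrt d}\,\log\Big(4+\frac{4\mathcal R(f)}{L}\Big).\tag{6}$$

Appendix A contains the proof.

### 3.1 An Exponential Lower Bound

The *cross* is the set of $2d+1$ points in which the origin has label 0 and each $\pm e_j$ has label 1. Its optimal Lipschitz constant is 1 for every $p$.

**Theorem 2.** Let $2<p\le\infty$ and $\alpha=\frac12-\frac1p$. If a network $f_\theta$ of width $K$ interpolates the cross and $L_p(f_\theta)\le L$, then
$$\min\{8K+4,\ 4W(\theta)+4\}\ \ge\ 2^{\,d^\alpha/(24L)}.$$

*Proof.* We have $\gamma(f_\theta)=1$ and $L\ge1$. By (2), Theorem 1 applies with $L'=d^{1/p}L$ and gives
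$$\log\big(4+4\mathcal R(f_\theta)/L'\big)\ge d^\alpha/(24L).$$
The ratio $\mathcal R(f_\theta)/L'$ is at most $W(\theta)$. By Lemma 1, it is also at most $2K$. ∎

Exact interpolation is not essential. If all residuals are at most $1/4$, then $\gamma(f_\theta)\ge1/2$, and the width bound holds with 48 in place of 24. It therefore applies to any training procedure that fits the data to this accuracy, whatever its loss and regularizer.

### 3.2 The Optimal Exponent

The cross is essentially the worst data set.

**Theorem 3.** Let $2<p\le\infty$, $\alpha=\frac12-\frac1p$, and $M\ge3$.

1. If $d\ge(M-1)/2$ and $L\ge1$, then
$$8K_p(M,d,L)+4\ \ge\ 2^{\,M^\alpha/(48L)}.$$
2. For every $d$ and every $L$ with $C_p\log^5M\le L\le M^\alpha$,
$$K_p(M,d,L)\ \le\ d^{\,C}\,2^{\,C_p(M^\alpha/L)\log^7M}.$$

For Item 1, place the cross in the first $d_0=\lfloor(M-1)/2\rfloor$ coordinates, and add the data point $(2e_1,1)$ if $M$ is even. Restrict the network to these coordinates and apply Theorem 2. Since $d_0\ge M/4$, we have $d_0^\alpha\ge M^\alpha/2$. Item 2 is proved in Section 4.

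### 3.3 Networks of Polynomial Width

**Theorem 4.** Let $\varepsilon>0$.

1. If $1<p\le2$, then $K_p(M,d,1+\varepsilon)\le d^{\,C}M^{C_{p,\varepsilon}}$.
2. If $2<p\le\infty$, then $K_p\big(M,d,(1+\varepsilon)M^\alpha\big)\le M^{C_\varepsilon}$.

Appendix F contains the proof. By Theorem 3, width $M^a$ in dimension $d\ge(M-1)/2$ forces $L\ge M^\alpha/(48\log(8M^a+4))$. The factor in Item 2 is thus optimal up to one logarithm, and the range of Item 1 cannot be extended beyond $p=2$.

## 4 Constructing Stable Interpolants

We map the data at random to a space of low dimension, interpolate there, and average. Each random map may have a large operator norm, but the Lipschitz constant of the average depends only on the expected stretch of a fixed vector.

**Lemma 4.** Let $q\in\{1,\infty\}$ and let $A$ be a random $k\times d$ matrix. Assume the following.

- For every $v$, $\mathbb E\|Av\|_q\le\Lambda\|v\|_p$.
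- With probability at least $\beta>0$, $\|A(x_m-x_n)\|_q\ge\|x_m-x_n\|_p$ for all $m,n$.
- Every normalized set of $M$ points in $\ell_q^k$ has a $\Lambda'$-Lipschitz interpolant of cost at most $B$.

If the data $(x_m,y_m)$ are normalized in $\ell_p^d$ and $0<\delta\le1$, then they have an interpolant $F$ with
$$L_p(F)\le(1+\delta)\Lambda\Lambda'/\beta,\qquad\mathcal R(F)\le2d\sqrt k\,\Lambda B/\beta.$$

*Proof.* Draw independent copies $A_1,A_2,\dots$ of $A$ conditioned on the event in the second assumption. Almost surely, the seminorms $\frac1s\sum_{i\le s}\|A_iv\|_q$ converge at all rational $v$ to a seminorm bounded by $(\Lambda/\beta)\|v\|_p$. They are then equi-Lipschitz, so the convergence is uniform on the unit sphere. Fix a realization and an $s$ for which the average is at most $(1+\delta)(\Lambda/\beta)\|v\|_p$ for all $v$.

Each data set $(A_ix_m,y_m)$ is normalized. Let $F_i$ be its interpolant and put $F=\frac1s\sum_iF_i\circ A_i$. The Lipschitz bound is immediate. The cost bound follows from (4) and $\|A_i\|_{2\to2}\le\sqrt k\sum_j\|A_ie_j\|_q$. ∎

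We use two interpolants in dimension $k$. The first loses a polylogarithmic factor in stability, and its cost is exponential only in $\sqrt k$. The second loses almost nothing, and its cost is exponential in $k$. Neither bound depends on the spacing of the points.

**Proposition 1.** Let $N=kM$. Every normalized set of $M$ points in $\ell_\infty^k$ has an interpolant with $L_\infty(F)\le C\log^2M$ and $\mathcal R(F)\le N^{C\sqrt{k\log N}}$.

**Proposition 2.** Let $0<\delta\le1/4$. Every normalized set of $M$ points in $\ell_1^k$ has an interpolant with $L_1(F)\le\frac{1+4\delta}{1-\delta}$ and $\mathcal R(F)\le M^3(C/\delta)^k\log(M/\delta)$.

For $p>2$, the random map is supplied by the next statement.

**Proposition 3.** Let $2<p\le\infty$ and let $b$ be an integer with $1\le b\le2M^{2\alpha}$. For any $M$ points in $\ell_p^d$, some random matrix satisfies the first two assumptions of Lemma 4 with
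$$q=\infty,\qquad\beta=\tfrac12,\qquad k\le Cb\log M,\qquad\Lambda=C_p\,M^\alpha b^{-1/2}\log^{5/2}M.$$

These propositions are proved in Appendices C, D, and E.

*Proof of Theorem 3, Item 2.* Apply Lemma 4 with $\delta=1$ and Propositions 1 and 3. Since $kM\le M^C$, we obtain an interpolant with
$$L_p(F)\le C_pM^\alpha b^{-1/2}\log^{9/2}M,\qquad\mathcal R(F)\le d\,2^{\,C_p\sqrt b\,\log^2M}.$$
Choose the least positive integer $b$ for which the first bound is at most $L/2$. The lower bound on $L$ ensures that $b\le2M^{2\alpha}$ and $L\ge2$. The upper bound on $L$ ensures that $\sqrt b\le C_p(M^\alpha/L)\log^{9/2}M$. Lemma 2 with $\delta=1$, together with (2), gives the required network. ∎

## 5 Examples and Discussion

### 5.1 Three Interpolants of the Cross

The function $|\sum_jx_j|$ interpolates the cross with one neuron and a skip connection. Its Lipschitz constant is $d^{1-1/p}$. The growth in Theorem 2 is therefore caused entirely by the constraint.

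If $h_1,\dots,h_d$ are the rows of a Hadamard matrix, then $\frac1d\sum_i|h_i^Tx|$ interpolates the cross with $d$ neurons. Its gradient has Euclidean norm 1 almost everywhere, so its Lipschitz constant is at most $d^\alpha$ for $p>2$. By Theorem 2, polynomial width cannot improve on $d^\alpha$ by more than a factor $O(\log d)$.

The function $\|x\|_\infty$ interpolates the cross and is 1-Lipschitz for every $p$. It has $2d$ linear regions, and a tree of pairwise maxima computes it with $O(d)$ ReLUs. In one dimension, a CPWL function with few regions is a narrow two-layer network. The cross has an optimal CPWL interpolant with few regions and no narrow two-layer substitute.

### 5.2 Limitations

For $p>2$ and $L<C_p\log^5M$, our lower bound holds, but we have not proved a matching upper bound. The case $p=1$ is not covered. We have not optimized the constants or the powers of the logarithms.

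## 6 Conclusion

The compatibility of sparsity and stability found in [1] extends to high dimension, with polynomial overhead and an arbitrarily small fixed loss, when $1<p\le2$. It fails exponentially when $p>2$. In the range of Theorem 3, and with $d\ge M/2$ polynomial in $M$, the product of the loss $L$ and the logarithm of the worst-case width is $M^{1/2-1/p}$ up to logarithmic factors.

## Appendix A: Proof of Theorem 1

**Lemma 5.** Let $G$ be a real polynomial and $n\ge1$ an integer. Suppose that $|G|\le a$ on $[0,\rho]$ and that $|G(t)|\le2^na$ for all complex $|t|\le\rho$. Then $|G'(0)|\le8an^2/\rho$.

*Proof.* By Cauchy's estimate, the coefficient of $t^i$ has modulus at most $2^na\rho^{-i}$. On $[0,\rho/2]$, the terms of degree above $n$ thus contribute at most $a$. The truncation of $G$ to degree $n$ is therefore bounded by $2a$ there. Markov's inequality bounds the derivative of a polynomial of degree at most $n$ on an interval of length $l$ by $2n^2/l$ times its maximum modulus. Apply it to the truncation with $l=\rho/2$. ∎

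*Proof of Theorem 1.* Assume that $f(0)=0$, and put $R=\mathcal R(f)$ and $n=\lceil\log(2+2R/L)\rceil$. For $0<\tau\le1$ and $t\in\mathbb C$, let $\nu_{\tau,t}$ be the convolution of the uniform distribution on $[-\tau,\tau]$ with $(1-t)\delta_0+\frac t2(\delta_1+\delta_{-1})$. This complex measure is symmetric and has total mass 1. Define the real polynomial
$$P_\tau(t)=\int f\,\mathrm d\nu_{\tau,t}^{\otimes d}.$$

**Real Arguments:** For $t\in[0,1]$, we have $P_\tau(t)=\mathbb Ef(\tau U+S)$. Here $U$ is uniform on $[-1,1]^d$, and the independent vector $S$ has independent coordinates in $\{0,\pm1\}$. The Lipschitz bound gives
$$|P_1(t)|\le2L,\qquad|P_\tau(t)-P_{2\tau}(t)|\le L\tau\quad(\tau\le\tfrac12).\tag{7}$$
Differentiation of the product measure gives
$$P_\tau'(0)=\sum_{j=1}^d\mathbb E\Big[\tfrac12f(\tau U+e_j)+\tfrac12f(\tau U-e_j)-f(\tau U)\Big].$$
Removing $\tau U$ changes each summand by at most $2L\tau$. Hence
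$$|P_\tau'(0)-d\,\gamma(f)|\le2dL\tau.\tag{8}$$

**Complex Arguments:** Let $|t|\le\tau^2/4$. The Fourier transform of $\nu_{\tau,t}$ is
$$\varphi(\omega)=\frac{\sin u}{u}\,\big(1-t(1-\cos\omega)\big),\qquad u=\tau|\omega|.$$
We have $|t(1-\cos\omega)|\le\min(u^2/8,1/2)$. For $u\le2$,
$$0\le\frac{\sin u}u\le1-\frac{u^2}6+\frac{u^4}{120}\le1-\frac{u^2}8.$$
For $u\ge2$, we have $|\sin u|/u\le1/2$. In both cases $|\varphi|\le1$. Moreover, $|1-\varphi|\le u^2/6+u^2/8\le u^2/2$. For a unit vector $w$, telescoping the product yields
$$\Big|1-\prod_j\varphi(\omega w_j)\Big|\le\min(2,\tau^2\omega^2/2).$$

The identity $|s|=\frac2\pi\int_0^\infty(1-\cos\omega s)\,\omega^{-2}\mathrm d\omega$ and the symmetry of $\nu_{\tau,t}$ give
$$\int\big(|w^Tx-b|-|b|\big)\,\mathrm d\nu_{\tau,t}^{\otimes d}(x)=\frac2\pi\int_0^\infty\cos(\omega b)\,\frac{1-\prod_j\varphi(\omega w_j)}{\omega^2}\,\mathrm d\omega.$$
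Splitting the integral at $\omega=2/\tau$ bounds its modulus by $4\tau/\pi$. In (3), we have $c_0=0$, and the linear term integrates to zero. Therefore
$$|P_\tau(t)|\le\tfrac2\pi\,\tau R\qquad\text{for }|t|\le\tau^2/4.\tag{9}$$

**Summation over Noise Levels:** By (7) and (9), Lemma 5 applies to $P_1$ with $a=2L$ and $\rho=1/4$. For $\tau\le1/2$, it also applies to $P_\tau-P_{2\tau}$ with $a=L\tau$ and $\rho=\tau^2/4$, because $\frac6\pi\tau R\le2^nL\tau$. We obtain
$$|P_1'(0)|\le64Ln^2,\qquad|P_\tau'(0)-P_{2\tau}'(0)|\le32Ln^2/\tau.$$
For $\tau=2^{-J}$ with $J\ge0$, summation gives $|P_\tau'(0)|\le64Ln^2/\tau$. With $s=n/\sqrt d$, (8) becomes
$$|\gamma(f)|\le L\,(2\tau+64s^2/\tau).$$
If $s<1/8$, choose $\tau=2^{-J}\in[4s,8s]$ to get $|\gamma(f)|\le24Ls$. If $s\ge1/8$, then $|\gamma(f)|\le L\le8Ls$. Since $n\le\log(4+4R/L)$, this proves (6). ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* **Item 1:** Let $u$ be uniform on $[-1,1]^d$ and $v\neq0$. Conditioning on all coordinates except one at which $|v_j|$ is largest shows that $\mathbb P(|u^Tv|<t\|v\|_\infty)\le t$. By a union bound, some $u$ satisfies $|u^T(x_m-x_n)|\ge M^{-2}\|x_m-x_n\|_\infty$ for all pairs.

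Let $g$ be the canonical interpolant [1] of the points $(u^Tx_m,F(x_m))$, which joins consecutive points by lines. It has at most $M-2$ knots, and its slopes are bounded by $M^2L_\infty(F)$. Take $f(x)=g(u^Tx)$.

**Item 2:** Choose a representation (3) of $F$ with $\|\mu\|\le1+B$, where we may assume that $\mu\ne0$. Almost everywhere,
$$\nabla F(x)=c+\tfrac12\int w\,\mathrm{sgn}(w^Tx-b)\,\mathrm d\mu(w,b).$$
Draw $K$ independent samples from $|\mu|/\|\mu\|$ and give each the mass $\pm\|\mu\|/K$, according to the sign of $\mu$. This defines a network $f_0$.

With the convention $\mathrm{sgn}(0)=1$, the $K$ signs take at most $(K+1)^{d+1}$ patterns as $x$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums, applied to each coordinate of the gradient, give
$$\mathbb E\,L_\infty(F-f_0)\le C(1+B)\,d\sqrt{d\log(K+1)/K}.$$
For a $K$ of the stated size, some realization has $L_\infty(F-f_0)\le\delta/(2dM^2)$. Add to $f_0$ the network that Item 1 provides for $F-f_0$. ∎

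*Proof of Lemma 3.* In polar coordinates, $g(x)=\int_{\mathbb S^{d-1}}h_w(w^Tx)\,\mathrm dw$ with the real functions
$$h_w(t)=\tfrac12\int_{\mathbb R}e^{\mathrm irt}\hat g(rw)|r|^{d-1}\mathrm dr.$$
The function $k_w(r)=|r|^{d+1}\hat g(rw)$ is of class $C^2$. Two integrations by parts give
$$(1+t^2)|h_w''(t)|\le\tfrac12\big(\|k_w\|_{L^1}+\|k_w''\|_{L^1}\big).$$
By the product rule,
$$|k_w(r)|+|k_w''(r)|\le C|r|^{d-1}(1+|r|)^2\Big(d^2|\hat g|+d\sum_i|\partial_i\hat g|+\sum_{i,j}|\partial_i\partial_j\hat g|\Big)(rw).$$
Integration gives $\int\|h_w''\|_{L^1}\mathrm dw\le Cd^2\|g\|_*$. Finally, $h_w(t)$ differs from $\frac12\int(|t-b|-|b|)h_w''(b)\,\mathrm db$ by an affine function. Hence (3) holds with $\mathrm d\mu=h_w''(b)\,\mathrm db\,\mathrm dw$. ∎

## Appendix C: Proof of Proposition 1

We average over decision trees with soft thresholds. Extension by random partitions is due to Lee and Naor [16]. Geometrically distributed cuts appear in [17], and coordinate trees for $\ell_\infty$ in [18]. Denote the inputs by $z_m$ and put $n=\lceil\log(M+1)\rceil$.

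**The Tree:** For each nonempty subset $S$ of the data, fix a member $(z_S,y_S)$. We define by induction a smooth function $G_S$ that interpolates $S$ and takes its values between the extreme labels of $S$. For a singleton, $G_S=y_S$.

Let $|S|\ge2$, and let $D$ be the $\ell_\infty$ diameter of its inputs. Choose a coordinate $j$ with spread $D$ and a median $a$ of this coordinate on $S$. For one choice of sign, the function $\ell(z)=\pm2(e_j^Tz-a)/D$ is at least 1 at some point of $S$. It is positive on at most half of $S$.

Divide $[0,1]$ into $n$ equal blocks, numbered from left to right, and each block into $2M$ equal open cells. In each block, select $M$ cells that contain no value taken by $\ell$ on $S$. Give each selected cell $I$ of block $i$ the weight
$$\pi_I=\frac{2^{i-1}}{M(2^n-1)}.$$
These weights sum to 1.

Let $\psi_I$ be a rescaled copy of a fixed smooth monotone step, equal to 0 to the left of $I$ and to 1 to its right, with $\psi_I'\le4nM$. Put $\psi_I^+=\psi_I\circ\ell$ and $\psi_I^-=1-\psi_I^+$. The cell $I$ splits $S$ into nonempty sets $S_I^\pm$ on which $\psi_I^\pm=1$, and $|S_I^+|\le|S|/2$.

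Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\chi'|\le2$. Set $\chi_S(z)=\prod_{i=1}^k\chi\big(e_i^T(z-z_S)/(ND)\big)$ and
$$G_S=y_S+\chi_S\sum_I\pi_I\sum_\pm\psi_I^\pm\,\big(G_{S_I^\pm}-y_S\big).\tag{10}$$
Since $\chi_S=1$ on $S$, this function interpolates $S$. Its values are convex combinations of labels of $S$.

**Lipschitz Constant:** Let $P(z)=\sum_I\pi_I\psi_I^+(z)$. If $\ell(z)$ lies in block $i$, then $P(z)\ge(2^{i-1}-1)/(2^n-1)$, and at most one $\psi_I'(\ell(z))$ is nonzero. Hence, for all $z$,
$$\sum_I\pi_I\psi_I'(\ell(z))\le4n\big(P(z)+1/M\big).$$

We claim that $L_\infty(G_S)\le8n\log s+10ns/M$, where $s=|S|$. We have $\|\nabla\ell\|_1=2/D$ and $\|\nabla\chi_S\|_1\le2/(MD)$, and the labels of $S$ differ by at most $D$. In (10), the gradients of the functions $G_{S_I^+}$ carry total weight $P$ before multiplication by $\chi_S$, and $\log|S_I^+|\le\log s-1$. The induction hypothesis therefore gives
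$$\|\nabla G_S\|_1\le8n(\log s-P)+\frac{10n(s-1)}M+8n\Big(P+\frac1M\Big)+\frac2M.$$
This proves the claim. The function $G$ attached to the whole data set thus has $L_\infty(G)\le C\log^2M$.

**Expansion into Products:** In (10), write $G_{S'}-y_S=(y_{S'}-y_S)+(G_{S'}-y_{S'})$ for each child $S'$, and iterate. Up to a constant, $G$ is then a convex combination of sums of $2M-2$ terms, one for each edge of a binary tree with $M$ leaves. The term of an edge from $S$ to $S'$ is $y_{S'}-y_S$ times the product of all cutoffs and steps on the path from the root to $S'$.

The ancestors of $S$ have diameter at least $D$. In the variable $u=(z-z_S)/D$, the term therefore has the form
$$c\,D\prod_{j=1}^ka_j(u_j),\qquad|c|\le1.\tag{11}$$
Each $a_j:\mathbb R\to[0,1]$ is smooth and supported in $[-2N,2N]$. It is a product of at most $2M$ cutoffs and steps, so its first four derivatives are bounded by $N^C$. The change of variable and the factor $D$ together preserve both the cost and the Lipschitz constant.

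**Reduction of the Degree:** We use the following result [19]. For $0<\eta\le1/3$, there is a multilinear polynomial $Q$ of degree $r\le C\sqrt{k\log(1/\eta)}$ such that $|Q(s)-s_1\cdots s_k|\le\eta$ on $\{0,1\}^k$.

By multilinearity, this bound holds on $[0,1]^k$, and the partial derivatives of the difference are at most $2\eta$ there. By Möbius inversion, each of the at most $(k+1)^r$ coefficients of $Q$ has modulus at most $2^{r+1}$.

Put
$$\Gamma(u)=\exp\Big(1-\frac{\|u\|_2^2}{4kN^2}\Big),\qquad\tilde a_j(t)=a_j(t)\exp\Big(\frac{t^2}{4kN^2}-\frac1k\Big).$$
Then $0\le\tilde a_j\le1$ and $\prod_ja_j=\Gamma\prod_j\tilde a_j$. Replace this product by the Schwartz function $\Gamma(u)\,Q(\tilde a_1(u_1),\dots,\tilde a_k(u_k))$. The error has Lipschitz constant at most $N^C\eta$.

The bounds on the support and derivatives give $\|\tilde a_j\|_{\mathcal A}\le N^C$. Since $\hat\Gamma$ is $e$ times a Gaussian density of variance $1/(2kN^2)$ in each coordinate, $\|\Gamma\|_*\le N^C$. By (5) and Lemma 3, the replacement has cost at most $N^{C(r+1)}$.

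Make this replacement in every term (11), with $\eta$ a sufficiently small fixed power of $1/N$. We obtain a function $F_0$ with $L_\infty(G-F_0)\le1/(kM^2)$ and $\mathcal R(F_0)\le N^{C\sqrt{k\log N}}$. Item 1 of Lemma 2, applied to $G-F_0$, restores interpolation. This correction has Lipschitz constant at most 1 and, by Lemma 1, cost at most $2M$. ∎

## Appendix D: Proof of Proposition 2

We first build an extension that varies at few scales, using a min-max formula of the kind found in [2]. We then smooth it, in the manner of Whitney, at a scale proportional to the distance from the data. Write $\rho(z)=\min_m\|z-z_m\|_1$, $D_{mn}=\|z_m-z_n\|_1$, $\eta=\delta/(2M)$, and $\Lambda=1/(1-\delta)$.

**The Extension:** For $m\ne n$, let $E_{mn}$ be the set of $t\in[0,D_{mn}]$ such that $|t-D_{ml}|\ge\eta D_{mn}$ for all $l$. It is closed and has measure at least $(1-\delta)D_{mn}$. Define
$$h_{mn}(z)=y_m+(y_n-y_m)\frac{\big|E_{mn}\cap[0,\|z-z_m\|_1]\big|}{|E_{mn}|},\qquad g=\min_m\max_{n\ne m}h_{mn}.$$
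Each $h_{mn}$ is $\Lambda$-Lipschitz and interpolates the data at $z_m$ and $z_n$. At $z_l$, the inner maximum equals $y_l$ for $m=l$ and is at least $y_l$ otherwise. Thus $g$ is a $\Lambda$-Lipschitz interpolant.

If $\|z-z_m\|_1\in E_{mn}$, the triangle inequality gives $\eta D_{mn}\le\rho(z)\le D_{mn}$. Hence $g$ is locally constant outside
$$\bigcup_{m\ne n}\{\eta D_{mn}\le\rho\le D_{mn}\}.\tag{12}$$
It takes a single value outside a bounded set. After subtracting that value from $g$ and the labels, we may assume that $g$ has compact support.

**Smoothing:** Let $r_j=2^jr_0$ with $0<r_0<\eta\min_{m\ne n}D_{mn}$. Let $\kappa$ be the $k$-fold tensor power of a fixed smooth probability density supported in $[-1,1]$. Lemma 3 and the product structure give $\mathcal R(\kappa)\le C^k$.

Put $s_j=\delta r_j/k$ and $\kappa_j=s_j^{-k}\kappa(\cdot/s_j)$. This density is supported in the $\ell_1$ ball of radius $\delta r_j$, and $\mathcal R(\kappa_j)\le C^ks_j^{-k-1}$. Set $g_0=g$ and $g_{j+1}=g_j*\kappa_j$. For $j\ge1$, define
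$$\Delta_j=g_{j-1}-g_{j-1}*\kappa_j,\qquad\chi_j=\min\{1,(2-\rho/r_j)_+\},\qquad F_j=(\chi_j\Delta_j)*\kappa_{j-1}.$$
Note that $\Delta_j*\kappa_{j-1}=g_j-g_{j+1}$.

Since $g$ has compact support, $g_j$ and $\nabla g_j$ tend to zero uniformly at a geometric rate. The series $F=\sum_{j\ge1}F_j$ therefore converges uniformly together with its gradient. Since $\chi_j=1$ within distance $r_j$ of the data, the series telescopes at $z_m$ to $g_1(z_m)$. This value is $y_m$, because $g$ is constant within distance $r_0$ of $z_m$.

**Lipschitz Constant:** We have $|\Delta_j|\le\Lambda\delta r_j$, $L_1(\Delta_j)\le2\Lambda$, and $L_1(\chi_j)\le1/r_j$. A shift by a point in the support of $\kappa_{j-1}$ changes $\chi_j$ by at most $\delta/2$. Therefore
$$\big\|\nabla F_j-\chi_j\,(\nabla g_j-\nabla g_{j+1})\big\|_\infty\le2\Lambda\delta.$$
The left side vanishes at $z$ unless $1-\delta/2\le\rho(z)/r_j\le2+\delta/2$, which happens for at most two indices $j$.

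With $\chi_0=0$, summation by parts gives
$$\sum_{j\ge1}\chi_j(\nabla g_j-\nabla g_{j+1})=\sum_{j\ge1}(\chi_j-\chi_{j-1})\nabla g_j.$$
This is a convex combination of vectors of norm at most $\Lambda$. Hence $L_1(F)\le\Lambda(1+4\delta)$.

**Cost:** The value $\Delta_j(z)$ is an average of differences $g(z-a)-g(z-a-a')$ with $\|a\|_1,\|a'\|_1\le\delta r_j$. Integrating the gradient along these segments gives
$$\|\chi_j\Delta_j\|_{L^1}\le\delta r_j\int_{\{\rho\le3r_j\}}\|\nabla g(z)\|_\infty\,\mathrm dz.$$
The set $\{\rho\le r\}$ has volume at most $M(2r)^k/k!\le M(2er/k)^k$. By (4) and (12),
$$\mathcal R(F_j)\le M(C/\delta)^k\sum_{m\ne n:\ \eta D_{mn}\le3r_j}\min\{1,D_{mn}/r_j\}.$$
For each pair, the sum over $j$ is at most $C\log(1/\eta)$. Summing over the pairs proves the proposition. ∎

## Appendix E: Proof of Proposition 3

We compose three maps. The first is the random scaling of precision sampling [20], and the third is the hashing scheme of [21]. Between them, we remove the dependence on $d$ by a variant of the greedy spanner argument [22]. Put $r=\lceil\log(2M^2)\rceil$ and $t=2\log M$.

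**Scaling:** For $p<\infty$, let $V$ consist of $r$ stacked diagonal $d\times d$ matrices. Their diagonal entries are independent, with $\mathbb P(\lambda>s)=s^{-p}$ for $s\ge1$. If $\|v\|_p=1$, then
$$\mathbb P(\|Vv\|_\infty<1)=\prod_j(1-|v_j|^p)^r\le e^{-r}.$$
Thus, with probability at least $3/4$, the map $V:\ell_p\to\ell_\infty$ contracts no difference $x_m-x_n$.

For every $s>0$, the expected number of entries of $Vv$ with modulus above $s$ is at most $rs^{-p}$. Consequently, any set $J$ of at most $l$ coordinates, even one that depends on $V$, satisfies
$$\mathbb E\|(Vv)_J\|_2^2\le\int_0^\infty2s\min(l,rs^{-p})\,\mathrm ds=\frac p{p-2}\,r^{2/p}\,l^{2\alpha}\le C_p\,r\,l^{2\alpha}.\tag{13}$$
The case $l=1$ gives $\mathbb E\|Vv\|_\infty^2\le C_pr$. For $p=\infty$, take $V$ to be the identity, for which these conclusions are immediate.

**Selection:** Let $z_m=Vx_m$. Examine the pairs in nonincreasing order of $\|z_m-z_n\|_\infty$, starting from $J=\emptyset$ and breaking all ties by a fixed rule. If $\|(z_m-z_n)_J\|_\infty<\|z_m-z_n\|_\infty/t$, add to $J$ a coordinate at which the norm is attained, and record the edge $mn$. At the end, every pair satisfies $t\|(z_m-z_n)_J\|_\infty\ge\|z_m-z_n\|_\infty$.

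The recorded graph has no cycle with at most $t$ edges. Indeed, let $D$ be the length of the first recorded edge of such a cycle. Its coordinate changes by $D$ along that edge and by less than $D/t$ along each of the others, which is impossible.

A graph with $M$ vertices and at least $2M$ edges has a subgraph of minimum degree at least 3, and hence a cycle of length less than $2\log M$. Therefore $|J|<2M$.

**Hashing:** Assign each coordinate in $J$ independently to one of $b$ buckets, uniformly and with an independent random sign. Form the signed sum in each bucket. Let $H$ stack $r$ independent copies of this map, so that $k=rb$.

By symmetry, the sum in the bucket that contains a largest entry of $z$ has modulus at least $\|z\|_\infty$ with probability at least $1/2$. Thus $H$ contracts none of the vectors $(z_m-z_n)_J$ with probability at least $1-\binom M22^{-r}\ge3/4$.

Each entry of $Hz$ is a sum of independent centered variables bounded by $\|z\|_\infty$, with total variance $\|z\|_2^2/b$. Bernstein's inequality gives
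$$\mathbb E\|Hz\|_\infty\le C\Big(\|z\|_2\sqrt{\log(2k)/b}+\|z\|_\infty\log(2k)\Big).\tag{14}$$

Define $Av=t\,H(Vv)_J$. With probability at least $1/2$, it contracts no difference of inputs. We have $\log(2k)\le C\log M$ and $1\le\sqrt2\,M^\alpha b^{-1/2}$. Hence (13) and (14) give
$$\mathbb E\|Av\|_\infty\le C_pM^\alpha b^{-1/2}\log^{5/2}M\,\|v\|_p.\qquad∎$$

## Appendix F: Proof of Theorem 4

**Item 1:** We use stable projections [23]. Since $1<p\le2$, there is a symmetric $p$-stable variable $\zeta$ with $\mathbb E|\zeta|=1$. Let $0<\delta\le1/4$, and let $A$ have independent entries distributed as $\zeta/((1-\delta)k)$.

For $v\ne0$, the ratio $(1-\delta)\|Av\|_1/\|v\|_p$ is the mean of $k$ independent copies of $|\zeta|$. Since $\mathbb Ee^{-s|\zeta|}=1-s+o(s)$ as $s\downarrow0$, Chernoff's bound shows that this mean is below $1-\delta$ with probability at most $2^{-ck}$, where $c=c(p,\delta)>0$.

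Take $k=\lceil c^{-1}\log(M^2/\delta)\rceil$. Lemma 4 applies with $q=1$, $\beta=1-\delta$, and $\Lambda=1/(1-\delta)$. With Proposition 2, it gives an interpolant such that
$$L_p(F)\le\frac{(1+\delta)(1+4\delta)}{(1-\delta)^3},\qquad\mathcal R(F)\le d\,M^{C_{p,\delta}}.$$
Choose $\delta$ small in terms of $\varepsilon$ and apply Lemma 2.

**Item 2:** We use the change of density of Lewis [24] and recall its proof. Let $E$ be the span of the differences $x_m-x_n$, and let $l<M$ be its dimension. Let $a_1,\dots,a_d\in\mathbb R^l$ be the rows of a matrix whose columns form a basis of $E$. Put $q=1/(2\alpha)$, which is the exponent conjugate to $p/2$.

Maximize the determinant of $\Sigma=\sum_j\omega_ja_ja_j^T$ over all $\omega\ge0$ with $\sum_j\omega_j^q\le l$. At a maximizer, set $\tau_j=a_j^T\Sigma^{-1}a_j$. Then $\sum_j\omega_j\tau_j=l$, and first-order optimality gives $\sum_j\omega_j'\tau_j\le l$ for every feasible $\omega'$. For $p=\infty$, this means that $\tau_j\le1$. For $p<\infty$, duality gives $\sum_j\tau_j^{p/2}=l$, and equality in Hölder's inequality gives $\omega_j=\tau_j^{p/2-1}$.

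Let $T=\mathrm{diag}(\sqrt{\omega_j})$. If $v\in E$ and $\|Tv\|_2=1$, then $v_j^2\le\tau_j$ by the Cauchy–Schwarz inequality. It follows that $\|v\|_p\le1$. This is immediate for $p=\infty$, and otherwise $\sum_j|v_j|^p\le\sum_j\omega_jv_j^2=1$. On the other hand, Hölder's inequality gives $\|Tv\|_2\le l^\alpha\|v\|_p$ for all $v\in\mathbb R^d$.

Compose $T$ with the orthogonal projection onto $T(E)$. The resulting map has norm at most $M^\alpha$ and sends the data to a normalized set in $\ell_2^l$. Apply Item 1 there with $p=2$, and compose the network with this map. ∎
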